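# A short proof of a corrected error bound for instrumental variable estimation in functional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Florens and Van Bellegem (2014) state a rate of convergence for the Tikhonov estimator in functional linear instrumental regression, when the moment equation is weighted by a data-dependent operator. This paper gives a short, self-contained proof, in which one elementary inequality is applied to the weight, to the noise and to the regression function. Under their assumptions, taken in the form that their proof uses, the stated rate holds in probability when the regularity index satisfies $\beta\le1$. For $1<\beta\le2$ it holds, in particular, if the cross-covariance is estimated at the root-$n$ rate and the squared error rate of the weighted operator is at most of the order of the penalty. For every $\beta>1$, an example shows that the stated rate fails for some tuning parameters. We prove a bound, with $\beta$ capped at 2 and one further term, that needs no such restrictions. This bound also holds in mean square under a moment condition, and some condition of that kind is necessary.

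**Keywords:** functional data, instrumental variable, Tikhonov regularization, estimated weighting operator.

**JEL Classification:** Primary C26; secondary C14

## 1 Introduction

Economic covariates are often recorded as curves and are often endogenous. A basic model for such data is

$$y=\langle z,\varphi\rangle+u,\qquad \mathbb E(uw)=0, \tag{1.1}$$

where the covariate $z$ and the instrument $w$ take values in Hilbert spaces. Recovering $\varphi$ is an ill-posed inverse problem whose operator must be estimated (Carrasco, Florens, & Renault, 2007). Weighting the moment equation, as in the Generalized Method of Moments, requires a second regularized inversion (Carrasco & Florens, 2000; Florens & Sokullu, 2024).

The main result of Florens and Van Bellegem (2014), hereafter FVB, is their Theorem 4.1. (All references are to that discussion paper, not to the 2015 journal version.) It states that the weighted Tikhonov estimator has a mean square error of order

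$$\frac{1}{\alpha^{1-\min(\gamma,1)}n}+\frac1\alpha\Big\{\frac1{\alpha n}+\alpha^\beta\Big\}d_n^2+\alpha^\beta,
\qquad d_n^2=\frac{a_n^2}{\rho}+\frac{h_n^2}{\rho^2}+\rho^{\min(\theta,2)}. \tag{1.2}$$

Here $\alpha$ and $\rho$ are the two regularization parameters, $a_n$ and $h_n$ are the rates at which the two operators are estimated, and $\beta,\gamma,\theta$ are regularity indices.

The proof in FVB divides the estimation error into nine pieces, and the error of the weighted operator into five more. The proof below starts from two terms, a stochastic term and a bias. It rests on the remark that the weight is itself a Tikhonov inverse of an estimated operator. One inequality therefore controls the weight and both terms. One identity describes the action of the weight on both the operator and the noise.

The algebra behind that inequality is the usual resolvent identity, which appears in FVB, in Darolles, Fan, Florens, and Renault (2011), and in numerical analysis (e.g. Hämarik, Kangro, Kindermann, & Raik, 2018). Apart from FVB, the closest result we know is Theorem 1 of Babii and Florens (2018), which contains our first bias bound (A.9). It has no weighting operator, and its variance term is $1/(\alpha n)$, without the gain due to $\gamma$. What this paper adds is the joint treatment of weight and noise, a second bias bound for $\beta>1$, and the counterexamples.

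Theorem 4.1 of FVB cannot be proved exactly as printed. Its assumptions are bounds in probability, and they do not imply a bound in expectation. Moreover, for each $\beta>1$ the rate (1.2) can fail even in probability. We prove (1.2) in probability for $\beta\le1$, with no restriction on $\alpha$ and $\rho$. For $\beta>1$ we prove it with $\beta$ capped at 2 and with an explicit remainder. The remainder can be dropped if, for instance, $d_n^2=\mathcal O(\alpha)$ and $a_n=\mathcal O(n^{-1/2})$. A moment condition turns these statements into mean square bounds. The central limit theorem of FVB is not considered here.

Section 2 presents the model and the unweighted estimator. Section 3 states the main theorem and shows why the printed statement must be modified. Both theorems are proved in the appendix.

## 2 The model and the regularized estimator

### 2.1 Definition of the estimator

Let $z$ and $w$ take values in real separable Hilbert spaces $\mathcal F$ and $\mathcal W$.

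**Assumption 1** (FVB, Assumptions 1 and 2). *The observations $(y_i,z_i,w_i)$, $i=1,\dots,n$, are independent copies of a vector satisfying (1.1). The vector $uw$ has a covariance operator $\Omega$, in the usual sense that $\operatorname{tr}\Omega=\mathbb E\|uw\|^2<\infty$.*

Set

$$T_n=\frac1n\sum_{i=1}^n\langle z_i,\cdot\rangle w_i,\qquad r_n=\frac1n\sum_{i=1}^ny_iw_i,\qquad \varepsilon_n=\frac1n\sum_{i=1}^nu_iw_i,$$

so that $r_n=T_n\varphi+\varepsilon_n$. For a deterministic $\alpha=\alpha_n\in(0,1]$, the unweighted estimator is

$$\tilde\varphi=(\alpha I+T_n^*T_n)^{-1}T_n^*r_n.$$

### 2.2 Rate of convergence

Two further assumptions are needed. The first describes the accuracy of $T_n$.

**Assumption 2** (FVB, Assumption 3). *For a compact operator $T:\mathcal F\to\mathcal W$ and a positive sequence $a_n\to0$, we have $t_n:=\|T_n-T\|=\mathcal O_p(a_n)$.*

The second compares the solution and the noise with the spectrum of $T$. Let $\lambda_j$ be the nonzero singular values of $T$, and $\phi_j$ the corresponding singular vectors in $\mathcal W$.

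**Assumption 3** (FVB, Assumptions 4 and 5). *For some $\beta,\gamma>0$, we have $\varphi\in\operatorname{Range}(T^*T)^{\beta/2}$ and $\sum_j\lambda_j^{-2\gamma}\langle\Omega\phi_j,\phi_j\rangle<\infty$.*

FVB take the largest such indices, which we do not require. Throughout, $b=\min(\beta,2)$ and $c=\min(\gamma,1)$.

**Theorem 2.1.** *Under Assumptions 1 to 3,*

$$\|\tilde\varphi-\varphi\|^2=\mathcal O_p\Big(\alpha^b+\alpha^{\min(b,1)-1}a_n^2+\frac{\alpha^{c-1}}n+\frac{a_n^2}{\alpha^2n}\Big).$$

*The same rate bounds the mean square error if $\mathbb E\{t_n^2(1+n\|\varepsilon_n\|^2)\}=\mathcal O(a_n^2)$.*

Term by term, this is at most $(1+a_n^2/\alpha^2)(\alpha^b+\alpha^{c-1}/n)$, which is the rate in Theorem 2.1 of FVB.

## 3 Generalized instrumental variable estimation

### 3.1 Rate of convergence of the generalized estimator

Let $H_n$ be a bounded, self-adjoint, nonnegative operator on $\mathcal W$, which may depend on the data in any measurable way. For a deterministic $\rho=\rho_n\in(0,1]$, define

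$$S_n=H_n^{1/2},\qquad B_n=(\rho I+H_n)^{-1}S_n,\qquad \hat\varphi=(\alpha I+T_n^*B_n^2T_n)^{-1}T_n^*B_n^2r_n .$$

The next assumption describes the limit of the weight. The symbol $\dagger$ denotes the Moore–Penrose inverse.

**Assumption 4** (FVB, Assumption 7). *There are a bounded, self-adjoint, nonnegative operator $H$, with square root $S$, and a positive sequence $h_n\to0$ such that $s_n:=\|S_n-S\|=\mathcal O_p(h_n)$. The operator $A=S^\dagger T$ is bounded, and $\Lambda=S^\dagger\Omega S^\dagger$ has finite trace.*

The trace condition means that $S^\dagger(uw)$ is a centred, square integrable vector with covariance $\Lambda$. Hence, by independence,

$$\xi_n:=S^\dagger\varepsilon_n\quad\text{and}\quad N_n:=\|\xi_n\|+\|\varepsilon_n\|\quad\text{satisfy}\quad \mathbb EN_n^2=\mathcal O(1/n). \tag{3.1}$$

The indices $\beta$ and $\gamma$ now refer to $A$.

**Assumption 5** (FVB, Assumptions 8 and 9). *The operator $A$ has a singular value decomposition, with singular values $\kappa_j>0$ and singular vectors $f_j$ in $\mathcal W$. For some $\beta,\gamma>0$, we have $\varphi\in\operatorname{Range}(A^*A)^{\beta/2}$ and $\sum_j\kappa_j^{-2\gamma}\langle\Lambda f_j,f_j\rangle<\infty$.*

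A last index links $A$ to the weight.

**Assumption 6** (FVB, Assumption 10). *For some $\theta>0$ and some bounded operator $G$, we have $A=H^{\theta/2}G$.*

The printed version of this assumption applies $T$ to elements of $\mathcal W$, which is not defined in general. We take the form used in the proof of Lemma A.2 of FVB. That form is $\sup_{\|g\|=1}\sum_k\nu_k^{-\theta}\langle Ag,\psi_k\rangle^2<\infty$, where $(\nu_k,\psi_k)$ are the eigenpairs of $H$ with $\nu_k>0$.

With $d_n$ as in (1.2), let

$$M_n=\frac{\alpha^{c-1}}{n}+\frac1\alpha\Big\{\frac1{\alpha n}+\alpha^b\Big\}d_n^2+\alpha^b,
\qquad
R_n=\begin{cases}0&\text{if }\beta\le1,\\ \min\{d_n^2,\,(d_n^2+a_n)^b\}&\text{if }\beta>1.\end{cases}$$

For $\beta\le2$, $M_n$ is exactly the rate (1.2).

**Theorem 3.1.** *Under Assumptions 1, 2 and 4 to 6,*

$$\|\hat\varphi-\varphi\|^2=\mathcal O_p(M_n+R_n).$$

*If moreover $X_n=t_n/a_n+s_n/h_n$ satisfies*

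$$\mathbb E X_n^{2\max(b,1)}+n\,\mathbb E(X_n^2N_n^2)=\mathcal O(1), \tag{3.2}$$

*then $\mathbb E\|\hat\varphi-\varphi\|^2=\mathcal O(M_n+R_n)$. When $H$ is injective, both statements remain true with $h_n^2/\rho$ in place of $h_n^2/\rho^2$ in $d_n^2$.*

Condition (3.2) holds if $X_n$ is bounded by a constant. By the Cauchy–Schwarz inequality, it also holds if $\mathbb EX_n^4=\mathcal O(1)$ and both $uw$ and $S^\dagger(uw)$ have finite fourth moments.

The remainder is absorbed in the following cases.

**Corollary 3.1.** *In Theorem 3.1, $R_n=\mathcal O(M_n)$ under any one of these conditions:*

1. *$\beta\le1$;*
2. *$n\alpha^2=\mathcal O(1)$;*
3. *$d_n^2=\mathcal O(\alpha)$ and $a_n=\mathcal O(\alpha+n^{-1/2})$.*

*If one of them holds, $\alpha\asymp n^{-1/(b+1-c)}$ and $d_n^2=\mathcal O(\alpha^{1+c})$, then $M_n+R_n=\mathcal O(n^{-b/(b+1-c)})$.*

*Proof.* Case 1 is immediate. Case 2 follows from $R_n\le d_n^2\le n\alpha^2M_n$. In case 3, the same inequality covers the indices $n$ with $n\alpha^2\le1$. For the other indices $a_n=\mathcal O(\alpha)$, so that $R_n=\mathcal O(\alpha^b)$. Under the last hypotheses, each term of $M_n$ is $\mathcal O(\alpha^b)$. $\square$

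The negligibility hypothesis in Corollary 4.1 of FVB already implies $d_n^2=\mathcal O(\alpha^{1+c})$. One can take $a_n=n^{-1/2}$ whenever $\mathbb E\|z\|^2\|w\|^2<\infty$, because $T_n$ is then an average of independent, square integrable Hilbert–Schmidt operators. Under these two conditions, case 3 applies.

### 3.2 A discussion on the form of the theorem

Theorem 3.1 departs from the printed statement through the cap on $\beta$, the remainder $R_n$ and condition (3.2). We do not claim that $R_n$ or (3.2) is the weakest possible correction. The next result shows, however, that none of the three changes can simply be omitted. Its first part is the classical saturation of Tikhonov regularization (Engl, Hanke, & Neubauer, 2000).

**Proposition 3.1.** *Each of the following occurs in a model that satisfies Assumptions 1, 2 and 4 to 6 with $a_n=h_n=n^{-1/2}$, and in which $\beta,\gamma,\theta$ are the largest admissible indices.*

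1. *For any given $\beta>1$, there is $C>0$ such that $\mathbb P(\|\hat\varphi-\varphi\|\ge C\alpha)\ge1/2$ for all $\alpha,\rho,n$.*
2. *For any given $\beta>1$, there are $\alpha,\rho\to0$ for which $\|\hat\varphi-\varphi\|^2$ is not $\mathcal O_p$ of (1.2).*
3. *For any given $\beta>0$ and positive $m_n\to0$, we have $\mathbb E\|\hat\varphi-\varphi\|^2/m_n\to\infty$, whatever $\alpha$ and $\rho$.*

*Proof.* Fix $\beta>1$ and let $\mathcal F=\mathcal W=\ell^2$, with canonical basis $(e_j)_{j\ge1}$. Let $\mathbb P(J=j)=p_j=2^{-j}$, and let $U$ be an independent symmetric sign. Set

$$z=w=e_J,\qquad u=U\sqrt{p_J}/J,\qquad H_n=H=\operatorname{diag}(p_j^{2/\beta}),\qquad\varphi_j=p_j^{\beta-1}/j.$$

Then $T=\operatorname{diag}(p_j)$ is injective, $A=H^{(\beta-1)/2}$ and $\kappa_j=p_j^{1-1/\beta}$. Also $\varphi_j=\kappa_j^\beta/j$ and $\Lambda=\operatorname{diag}(\kappa_j^2/j^2)$. The assumptions hold, with largest indices $\beta$, $\gamma=1$ and $\theta=\beta-1$.

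Let $\hat p_j$ be the sample frequency of $j$. The operator $B_nT_n$ is diagonal, with entries $K_j=\hat p_jp_j^{1/\beta}/(\rho+p_j^{2/\beta})$, and

$$\hat\varphi_j-\varphi_j=\frac{K_j(B_n\varepsilon_n)_j-\alpha\varphi_j}{\alpha+K_j^2}.$$

Given $J_1,\dots,J_n$, the variable $(B_n\varepsilon_n)_j$ is symmetric. With conditional probability at least $1/2$, therefore,

$$\|\hat\varphi-\varphi\|\ge\alpha\varphi_j/(\alpha+K_j^2). \tag{3.3}$$

Since $K_1\le2$, part 1 follows with $C=\varphi_1/5$.

For part 2, take $j=\lceil\log\log n\rceil$, $\alpha=p_j^2$ and $\rho=p_j^{1/\beta}$. Then $K_j\le\hat p_j$, and $\mathbb P(\hat p_j\le2p_j)\ge1/2$ by Markov's inequality. By (3.3), with probability at least $1/4$,

$$\|\hat\varphi-\varphi\|^2\ge\varphi_j^2/25=\alpha^{\beta-1}/(25j^2).$$

Both $1/\alpha$ and $1/\rho$ are bounded by powers of $\log n$. Hence (1.2) equals $\alpha^{\beta-1}(\alpha+\rho^{\min(\theta,2)})+\mathcal O(n^{-1/2})$, which is $o(\alpha^{\beta-1}/j^2)$.

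For part 3, keep $z,w,u$, and take $H=T$ and $\varphi_j=p_j^{\beta/2}/j$. The largest indices are then $\beta$ and $\gamma=\theta=1$. Put $H_n=H\,\mathbf 1\{J_1\le k_n\}$ for integers $k_n\to\infty$. Assumption 4 holds because $\mathbb P(s_n\neq0)\to0$. On the event $J_1>k_n$ we have $\hat\varphi=0$, so the mean square error is at least $2^{-k_n}\|\varphi\|^2$. It suffices to let $k_n$ grow slowly enough. $\square$

The step of FVB that fails for $\beta>1$ is the claim that the two terms arising from their equation (A.10) have the same order.

## APPENDIX

## A Lemma and proofs

The symbol $\lesssim$ denotes inequality up to a deterministic constant that does not depend on $n$, $\alpha$ or $\rho$. We drop the index $n$ from $t_n,s_n,\varepsilon_n,\xi_n,N_n,X_n$. For $\lambda\ge0$ and $\alpha>0$,

$$\lambda^p(\alpha+\lambda)^{-q}\le\alpha^{p-q}\qquad(0\le p\le q). \tag{A.1}$$

By the spectral theorem, (A.1) holds in norm when $\lambda$ is a nonnegative self-adjoint operator. For a bounded operator $K$, the operator $Q_K=\alpha(\alpha I+K^*K)^{-1}$ therefore satisfies

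$$\|Q_K\|\le1,\qquad\|Q_KK^*\|\le\sqrt\alpha,\qquad\|Q_KK^*K\|\le\alpha.$$

These three bounds are used below without comment.

**Lemma A.1.** *For any bounded operators $K,A$ between two Hilbert spaces, any $\alpha>0$ and any $x$,*

$$\|Q_Kx\|\le\|Q_Ax\|+2\|A-K\|\,\|(\alpha I+A^*A)^{-1/2}x\|.$$

*Proof.* Let $v=(\alpha I+A^*A)^{-1}x$. The identity

$$A^*A=K^*K+K^*(A-K)+(A-K)^*A \tag{A.2}$$

gives $Q_Kx=\alpha v+Q_KK^*(A-K)v+Q_K(A-K)^*Av$. The first term is $Q_Ax$. The other two have total norm at most $\|A-K\|(\sqrt\alpha\|v\|+\|Av\|)$. Finally, $\alpha\|v\|^2+\|Av\|^2=\|(\alpha I+A^*A)^{-1/2}x\|^2$. $\square$

### A.1 Proof of Theorem 3.1

Assumptions 5 and 6 remain true when their indices are lowered, so we use them with $b$, $c$ and $\vartheta=\min(\theta,2)$. Let $P$ be the orthogonal projection onto $\ker H$, and set

$$K=B_nT_n,\qquad\Pi=\rho(\rho I+H_n)^{-1},\qquad\Delta=\frac t{\sqrt\rho}+\frac s\rho+\rho^{\vartheta/2}.$$

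We have $0\le\Pi\le I$, $B_nS_n=I-\Pi$ and $\|B_n\|\le\rho^{-1/2}$. Since $B_nr_n=K\varphi+B_n\varepsilon$,

$$\hat\varphi-\varphi=\alpha^{-1}Q_KK^*B_n\varepsilon-Q_K\varphi. \tag{A.3}$$

**Bound for the weight.** Every $x$ in the domain of $S^\dagger$ equals $SS^\dagger x+Px$, and $SP=0$. Hence

$$B_nx=(I-\Pi)S^\dagger x+Vx,\qquad Vx:=B_n(S-S_n)S^\dagger x+\rho^{-1}\Pi(S_n-S)Px, \tag{A.4}$$

where $\|Vx\|\le\Delta(\|S^\dagger x\|+\|x\|)$. Applied on the range of $T$, this gives

$$A-K=\Pi A-VT-B_n(T_n-T). \tag{A.5}$$

Lemma A.1, with $(S_n,S,\rho)$ in the role of $(K,A,\alpha)$, yields

$$\|\Pi A\|\le\|\rho(\rho I+H)^{-1}H^{\vartheta/2}G\|+2s\rho^{-1/2}\|A\|.$$

By (A.1) and (A.5), it follows that

$$\|\Pi A\|\lesssim\Delta,\qquad\|A-K\|\lesssim\Delta. \tag{A.6}$$

**Bound for the stochastic term.** Taking $x=\varepsilon$ in (A.4), we get

$$K^*B_n\varepsilon=A^*\xi-\{(\Pi A)^*+(A-K)^*(I-\Pi)\}\xi+K^*V\varepsilon.$$

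Apply $Q_K$. By (A.6) and the bound on $V$, the last two terms have norm $\lesssim\Delta N$. For the first term, use Lemma A.1 and $\|(\alpha I+A^*A)^{-1/2}A^*\|\le1$. With $Z=\alpha^{-1}\|Q_AA^*\xi\|$, we obtain

$$\alpha^{-1}\|Q_KK^*B_n\varepsilon\|\lesssim Z+\Delta N/\alpha. \tag{A.7}$$

The vector $\xi$ is centred with covariance $\Lambda/n$. By (A.1) with $(p,q)=(1+c,2)$,

$$\mathbb EZ^2=\frac1n\sum_j\frac{\kappa_j^{2(1+c)}}{(\alpha+\kappa_j^2)^2}\,\frac{\langle\Lambda f_j,f_j\rangle}{\kappa_j^{2c}}\lesssim\frac{\alpha^{c-1}}n. \tag{A.8}$$

**Bound for the bias.** Write $\varphi=(A^*A)^{b/2}g$. Lemma A.1, (A.1) and (A.6) give

$$\|Q_K\varphi\|\lesssim\alpha^{b/2}+\Delta\,\alpha^{(\min(b,1)-1)/2}. \tag{A.9}$$

**Second bound for the bias (needed only if $\beta>1$).** Let $\tau=\alpha+\Delta^2+t$. We claim that $\|Q_KA^*A\|\lesssim\tau$. This is clear if $\Delta>1$, so assume $\Delta\le1$.

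After multiplication by $Q_K$, the first two terms of (A.2) have norm $\lesssim\alpha+\sqrt\alpha\Delta\lesssim\tau$. By (A.5), the third term of (A.2) is

$$(A-K)^*A=A^*\{\Pi A+(S_n-S)B_nA\}-\rho^{-1}T^*P(S_n-S)\Pi A-(T_n-T)^*B_nA.$$

Since $\|Q_KA^*\|\le\sqrt\alpha+\|A-K\|$, (A.6) gives

$$\|Q_K(A-K)^*A\|\lesssim(\sqrt\alpha+\Delta)\Delta+\Delta^2+t\|B_nA\|.$$

Moreover $\|B_n(\sqrt\rho I+S)\|\le2+s/\sqrt\rho\le3$, so that

$$t\|B_nA\|\le3t\|(\sqrt\rho I+S)^{-1}S^\vartheta G\|\lesssim t+t\rho^{(\vartheta-1)/2}\le t+\Delta^2.$$

This proves the claim. Now write $\varphi=(\tau I+A^*A)v$, where $\|v\|\le\tau^{b/2-1}\|g\|$ by (A.1). Then

$$\|Q_K\varphi\|\lesssim\tau\|v\|\lesssim\alpha^{b/2}+(\Delta^2+t)^{b/2}. \tag{A.10}$$

**Conclusion.** We have $\Delta\le(1+X)d_n$ and $\Delta^2+t\le(1+X)^2(d_n^2+a_n)$. Insert (A.7) and (A.9) into (A.3), taking the smaller of (A.9) and (A.10) when $\beta>1$. Almost surely,

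$$\|\hat\varphi-\varphi\|^2\lesssim Z^2+(1+X)^2\,nN^2\,\frac{d_n^2}{\alpha^2n}+(1+X)^{2\max(b,1)}\big(\alpha^b+\alpha^{b-1}d_n^2+R_n\big).$$

The bound in probability follows from (A.8), (3.1) and $X=\mathcal O_p(1)$. Under (3.2), taking expectations gives the mean square bound.

The inequality $s/\rho\le\Delta$ was needed only for terms containing $P$. Everywhere else $s/\sqrt\rho\le\Delta$ was enough. If $H$ is injective, then $P=0$ and $\Delta$ may be defined with $s/\sqrt\rho$ in place of $s/\rho$. This proves the last statement. $\square$

### A.2 Proof of Theorem 2.1

Replace $B_n$ by $I$, and take $K=T_n$, $A=T$, $\xi=\varepsilon$, $\Lambda=\Omega$, $\Pi=V=0$ and $\Delta=t$. Then (A.3) and (A.6) hold, and the derivations of (A.7) to (A.9) are unchanged. They give

$$\|\tilde\varphi-\varphi\|^2\lesssim Z^2+\frac{t^2\|\varepsilon\|^2}{\alpha^2}+\alpha^b+t^2\alpha^{\min(b,1)-1},\qquad\mathbb EZ^2\lesssim\frac{\alpha^{c-1}}n.$$

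Since $\mathbb E\|\varepsilon\|^2=\operatorname{tr}\Omega/n$, both statements follow. $\square$
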